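# The minimax sample size for pFDR control in tests of a shift with unknown scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the scales of the data are unknown, control of the positive false discovery rate (pFDR) can require a minimum number of observations per null. Chi found its asymptotics for several Studentized tests. We determine how far it can be reduced by arbitrary procedures, in the worst case over the noise distribution. The setting is a random effects model with iid noise of a common shape and finite variance, in which false nulls have signal-noise ratio $r>0$. Let $Q>1$ be the likelihood ratio that the target pFDR requires. Over all bounded noise densities, the minimax sample size is asymptotic to $\sqrt3\,(\ln Q)/r$ as $r\to0$. With uniform noise, no procedure valid for all scale distributions does better. One explicit statistic attains the bound uniformly over the class, with a cutoff that may depend on the noise. For one-sided $t$ tests with the same freedom of cutoff, the worst-case sample size is infinite. Under bounds on the density and the third absolute moment, a single randomized test comes arbitrarily close to the constant $\sqrt3$. For noise with Hölder exponent $\beta\in(0,1]$, the sharp constant is $\sqrt{1+2/\beta}$.

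## 1. Introduction

Suppose a multiple testing procedure rejects $R$ nulls, of which $V$ are true. Its pFDR is $E[V/R\mid R>0]$ (10). Unlike the FDR (1), the pFDR cannot be made small when the test statistics have a bounded likelihood ratio (3). The remedy is to collect more observations per null, and Chi (2) asked how many are needed.

For a small signal-noise ratio (SNR) $r$, the answers in (2) for $t$ tests have the form $C(\ln Q)/r$. Here $Q$ depends on the target level and the proportion of false nulls. For normal data, $C=1$. For general data, (2) estimates the mean and variance from separate samples and obtains $C$ from the cumulant generating function. Chi (4) later treated the usual $t$ statistic with large cutoffs. For a smooth density $f$ of variance 1, the constant is then the maximizer of $xf(x)$, which a narrow, distant bump can make arbitrarily large. Related work concerns power and total data volume (5), and the tails of $t$ statistics at a fixed sample size (11).

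The results of (2, 4) are the closest to ours that we know of. They evaluate a given statistic at a given distribution. The introduction of (2) also asks whether higher order moments must enter the choice of sample size, and what performance is attainable with partial knowledge of the distributions. We answer both questions in the minimax sense for tests of a positive shift. Without assuming any moment beyond the second, we find a sample size that suffices for every bounded density, and we show that its leading constant cannot be lowered.

### 1.1. Setup and basic approach

Call a distribution *standardized* if it has mean 0 and variance 1. There are finitely many nulls $H_i$, with observations

$$X_{ij}=\sigma_i(Z_{ij}+\theta_i r),\qquad j=1,\dots,N. \tag{1.1}$$

The $Z_{ij}$ are iid with a standardized distribution $F$. The unobserved scales $\sigma_i>0$ are iid. The $\theta_i$ are iid Bernoulli$(\pi)$, and $\theta_i=1$ means that $H_i$ is false. All these variables are independent. Fix $\alpha,\pi\in(0,1)$ such that

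$$Q:=\frac{(1-\alpha)(1-\pi)}{\alpha\pi}>1 .$$

A procedure *attains level $\alpha$* if $P(R>0)>0$ and its pFDR is at most $\alpha$.

Write $P_r,E_r$ for probability and expectation when the sample is $(Z_1+r,\dots,Z_N+r)$. A test $\phi:\mathbb R^N\to[0,1]$ is scale invariant if $\phi(sx)=\phi(x)$ for all $s>0$. If such a test is applied to each null separately and can reject, its pFDR is (10)

$$\frac{(1-\pi)E_0\phi}{(1-\pi)E_0\phi+\pi E_r\phi}.$$

So it attains level $\alpha$ if and only if

$$E_r\phi>0\quad\text{and}\quad E_r\phi\ge Q\,E_0\phi. \tag{1.2}$$

We compare two sample sizes.

- $N_*(F,r)$ is the least $N$ such that, for each distribution of the $\sigma_i$, some procedure attains level $\alpha$. The procedure may randomize, pool the data of all the nulls, and depend on $F$, $r$, $\pi$ and the distribution of the scales.
- For a sequence $\xi=(\xi_N)$ of scale invariant statistics, $N_\xi(F,r)$ is the least $N_0$ such that, for every $N\ge N_0$, the test $\mathbf 1\{\xi_N>z\}$ attains level $\alpha$ for some cutoff $z$.

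Clearly $N_*\le N_\xi$. We bound the first from below and the second from above.

For $\beta\in(0,1]$, let $\mathcal F_\beta$ be the class of standardized $F$ such that

$$\sup_{x\in\mathbb R,\ y>0}y^{-\gamma}F([x,x+y])<\infty\qquad\text{for every }\gamma\in(0,\beta).$$

No common bound is imposed on these suprema. The class $\mathcal F_1$ contains every standardized distribution with a bounded density.

**Notation** Put $c_\beta=\sqrt{1+2/\beta}$ and $a_\beta=\beta c_\beta$. Thus $c_1=a_1=\sqrt3$.

### 1.2. Outline of the other sections

Section 2 gives a distribution in $\mathcal F_\beta$ for which $N_*\ge c_\beta(\ln Q)/r$ for every $r$. Section 3 contains the main result, a statistic that matches this bound as $r\to0$, uniformly over $\mathcal F_\beta$. Section 4 removes the dependence of the cutoff on $F$, under bounds on the density and the third absolute moment. Section 5 shows that one-sided $t$ tests admit no uniform guarantee over bounded densities. Section 6 is a summary. The longer calculations are in the Appendix.

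## 2. A lower bound for arbitrary procedures

### 2.1. Main result

Let $U$ have density $\beta u^{\beta-1}$ on $(0,1)$. Its mean is $\beta/(\beta+1)$ and its standard deviation is $1/[(\beta+1)c_\beta]$. Let $F_\beta$ be the distribution of

$$a_\beta-(\beta+1)c_\beta U .$$

It is standardized, and it belongs to $\mathcal F_\beta$ because $P(x\le U\le x+y)\le y^\beta$. In particular, $F_1$ is uniform on $(-\sqrt3,\sqrt3)$.

**Theorem 2.1.** *In model (1.1), let $F=F_\beta$, and let $\ln\sigma_i$ have density $q(y)=(\eta/2)e^{-\eta|y|}$ for some $\eta>0$. Then every procedure with $P(R>0)>0$ satisfies*

$$\mathrm{pFDR}\ge\frac{1-\pi}{1-\pi+\pi(1+r/a_\beta)^{\beta N+\eta}}. \tag{2.1}$$

*Consequently, for all $r>0$,*

$$N_*(F_\beta,r)\ge\frac{\ln Q}{\beta\ln(1+r/a_\beta)}\ge\frac{c_\beta\ln Q}{r}. \tag{2.2}$$

### 2.2. Preliminaries and proof

The idea is to hide the shift inside a small change of scale.

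**Lemma 2.1.** *Let $f$ be the density of $Z=a+bU$, where $a>0$ and $b\neq0$, and put $s=1+r/a$. Then almost everywhere*

$$f(x-r)\le s^{\beta}\cdot s^{-1}f(x/s). \tag{2.3}$$

*For this noise, every scale invariant test satisfies $E_r\phi\le s^{\beta N}E_0\phi$.*

*Proof.* The variable $Z+r=sa+bU$ has density $\beta|b|^{-\beta}|x-sa|^{\beta-1}$ between $sa$ and $sa+b$. The density of $sZ=sa+sbU$ is $s^{-\beta}$ times the same expression, on a larger interval. This proves (2.3). For the last claim, multiply over the $N$ coordinates, integrate against $\phi$, and use invariance. □

**Remark.** The lemma reflects the fact that $Z$ is $\beta$-unimodal about $a$ in the sense of Olshen and Savage (9). The constant $\sqrt3$ is also the Johnson–Rogers bound (7) on the distance from mean to mode of a standardized unimodal distribution. The upper bounds below do not assume unimodality.

*Proof of Theorem 2.1.* Let $p_\theta$ be the density of the sample for $H_i$ given $\theta_i=\theta$, and let $s=1+r/a_\beta$. By (2.3) and a translation of $y$,

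$$
\begin{aligned}
p_1(x)&=\int q(y)\prod_{j=1}^N e^{-y}f(e^{-y}x_j-r)\,dy\\
&\le s^{\beta N}\int q(y-\ln s)\prod_{j=1}^N e^{-y}f(e^{-y}x_j)\,dy\ \le\ s^{\beta N+\eta}p_0(x).
\end{aligned}
$$

By independence across nulls, the conditional probability of $\theta_i=0$, given all the data and any auxiliary randomization, is at least the right side of (2.1). On $\{R>0\}$, the conditional expectation of $V/R$ is the average of these probabilities over the rejected nulls. This proves (2.1).

Level $\alpha$ therefore requires $s^{\beta N+\eta}\ge Q$. Letting $\eta\downarrow0$ gives the first inequality in (2.2). The second follows from $\ln(1+x)\le x$. □

## 3. A statistic that attains the bound

### 3.1. Setup

Fix $\beta$ and define

$$k=\Big\lfloor\frac{N}{2c_\beta^2}\Big\rfloor,\quad m=\Big\lceil\frac{2k}{\beta}\Big\rceil+1,\quad M=\lfloor N^{1/6}\rfloor,\quad J=2M^3,\quad n=N-J-m-1 .$$

Since $c_\beta^2=1+2/\beta$, as $N\to\infty$,

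$$k/N\to1/(2c_\beta^2),\qquad (n-k)/N\to1/2,\qquad J/N\to0. \tag{3.1}$$

Assume that $N$ is large enough for $J\le k\le n$. For the remaining $N$, set $\xi_N=0$.

As in Section 4 of (2), we make the numerator and denominator independent by splitting the sample. We use three blocks,

$$X_1,\dots,X_n;\qquad Y_1,\dots,Y_J;\qquad W_0,\dots,W_m .$$

From the first block, form the normalized elementary symmetric polynomials

$$u_l=\binom nl^{-1/2}\sum_{i_1<\dots<i_l}X_{i_1}\cdots X_{i_l},\qquad u_0=1 .$$

From the second, form the weights

$$v_j=e^{j(J-j)/M^2}A^j\quad(0\le j\le J),\qquad A=\max\{0,\min_iY_i\}.$$

Here $v_0=1$, and we put $v_j=0$ for integers $j\notin[0,J]$. From the third, form the range $S=\max_iW_i-\min_iW_i$. The statistic is

$$\xi_N=\frac{G}{S^{2k}},\qquad G=\Big(\sum_{j=0}^Jv_j\,u_{k-j}\Big)^2, \tag{3.2}$$

with $\xi_N=0$ if $S=0$. Each product $v_ju_{k-j}$ is homogeneous of degree $k$, so $\xi_N$ is scale invariant. Its definition involves only $N$ and $\beta$.

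The construction rests on three observations.

1. The $u_l$ are linear in each observation, so their second moments depend on $F$ only through its mean and variance.
2. The range cancels the scale and is unaffected by the shift. It needs about $2k/\beta$ observations to keep the mean of $\xi_N$ finite.
3. A single $u_k^2$ does not distinguish the sign of the shift, and its mean increases only by a Bessel factor $I_0$. Combining many neighboring degrees with nearly equal weights raises this to an exponential.

The orthogonality of the $u_l$ under the null is classical in the theory of U-statistics (6). Elementary symmetric polynomials have also been used to combine e-values and to test means of nonnegative variables (8).

### 3.2. Main results

**Theorem 3.1.** *Fix $\beta\in(0,1]$ and let $\xi$ be given by (3.2). For every $t>0$,*

$$\liminf_{N\to\infty}\ \inf_{F\in\mathcal F_\beta}\ \inf_{r\ge t/N}\ \frac{E_r\xi_N}{E_0\xi_N}\ \ge\ e^{t/c_\beta}. \tag{3.3}$$

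*In model (1.1), as $r\to0+$,*

$$\sup_{F\in\mathcal F_\beta}N_*(F,r)\ \sim\ \sup_{F\in\mathcal F_\beta}N_\xi(F,r)\ \sim\ \sqrt{1+\frac2\beta}\;\frac{\ln Q}{r}. \tag{3.4}$$

*The same asymptotics hold over any subclass of $\mathcal F_\beta$ that contains $F_\beta$. In particular, the constant for standardized bounded densities is $\sqrt3$.*

**Remark.** To first order in the worst case, nothing is gained by tailoring the statistic to $F$ or by pooling data across nulls.

Dropping the second block gives an exact formula at finite sample sizes.

**Theorem 3.2.** *Let $1\le k\le n$ be arbitrary and let $m=\lceil2k/\beta\rceil+1$. For every $F\in\mathcal F_\beta$ and $r>0$, the statistic $\xi'=u_k^2/S^{2k}$, based on $n+m+1$ observations, satisfies*

$$\frac{E_r\xi'}{E_0\xi'}=\sum_{i=0}^k\binom ki\binom{n-k}i r^{2i}(1+r^2)^{k-i}. \tag{3.5}$$

*If this sum is at least $Q$, then $\mathbf 1\{\xi'>z\}$ attains level $\alpha$ for some $z$.*

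### 3.3. Proofs of the main results

The following three lemmas are proved in Appendix A1.

**Lemma 3.1.** *Let $F\in\mathcal F_\beta$ and $\beta m>2k$. Let $G\ge0$ be a function of the observations other than $W_0,\dots,W_m$, with $0<E_0G<\infty$ and $E_rG<\infty$. Then $\xi=G/S^{2k}$ has finite means, and*

$$E_r\xi/E_0\xi=E_rG/E_0G .$$

*If this ratio is at least $Q$, then $\mathbf 1\{\xi>z\}$ satisfies (1.2) for some $z>0$.*

**Lemma 3.2.** *For every standardized $F$ and $0\le l\le l+h\le n$,*

$$E_r[u_lu_{l+h}]=\left[\binom nl\Big/\binom n{l+h}\right]^{1/2}\sum_{i=0}^l\binom li\binom{n-l}{i+h}r^{2i+h}(1+r^2)^{l-i}. \tag{3.6}$$

*If (3.1) holds, $r=t/N$, and $h\ge0$ is fixed, then*

$$\liminf_{N\to\infty}\ \min_{k-J\le l\le k-h}E_r[u_lu_{l+h}]\ge I_h(t/c_\beta),\qquad I_h(\tau):=\sum_{i\ge0}\frac{(\tau/2)^{2i+h}}{i!\,(i+h)!}. \tag{3.7}$$

**Lemma 3.3.** *Fix $t>0$ and let $r=t/N$. There is $N_0$, independent of $F$, such that for all $N\ge N_0$, all standardized $F$ and all integers $h\ge0$,*

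$$E_r\sum_jv_jv_{j+h}\ \ge\ \Big(1-\frac{11h}{M}\Big)E_r\sum_jv_j^2 .$$

*Proof of Theorem 3.1.* Since the blocks are independent,

$$E_rG=\sum_{j,j'=0}^JE_r[v_jv_{j'}]\;E_r[u_{k-j}u_{k-j'}]. \tag{3.8}$$

The terms are finite because $A^{2j}\le Y_1^2\cdots Y_j^2$. Both factors in each term are nonnegative and nondecreasing in $r\ge0$. For the first factor, this holds because a positive shift cannot decrease $A$. For the second, it follows from (3.6). By Lemma 3.1, it therefore suffices to bound $E_rG/E_0G$ at $r=t/N$.

Let $D=E_r\sum_jv_j^2$. By (3.6), the $u_l$ are orthonormal under $P_0$. Hence

$$1\le E_0G=E_0\sum_jv_j^2\le D. \tag{3.9}$$

Fix an integer $L$ and keep only the terms of (3.8) with $|j-j'|\le L$. Let $\kappa_{N,h}$ denote the minimum in (3.7). For large $N$, Lemma 3.3 and (3.9) give

$$\frac{E_rG}{E_0G}\ \ge\ \sum_{|h|\le L}\Big(1-\frac{11|h|}{M}\Big)\kappa_{N,|h|}.$$

The right side does not depend on $F$. By (3.7), its lower limit is at least $\sum_{|h|\le L}I_{|h|}(t/c_\beta)$. Squaring the series for $e^{\tau/2}$ shows that $\sum_{h\in\mathbb Z}I_{|h|}(\tau)=e^\tau$. Letting $L\to\infty$ proves (3.3).

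Now take $t>c_\beta\ln Q$. By (3.3) and Lemma 3.1, there is $N_1$ such that

$$N_\xi(F,r)\le\max\{N_1,\lceil t/r\rceil\}\qquad\text{for all }F\in\mathcal F_\beta,\ r>0 .$$

Together with $N_*\le N_\xi$ and (2.2), this proves (3.4) over every subclass containing $F_\beta$. □

*Proof of Theorem 3.2.* Apply Lemma 3.1 to $G=u_k^2$, and use (3.6) with $l=k$ and $h=0$. □

### 3.4. Examples

**Example 3.1** (A finite sample). Let $\alpha=\pi=0.05$, so that $Q=361$, and let $r=0.1$. For uniform noise, (2.2) gives $N_*\ge105$. With $\beta=1$, $k=25$, $n=88$ and $m=51$, the sum in (3.5) is about $365.3$. So 140 observations suffice for every bounded density, and the minimax sample size lies between 105 and 140.

**Example 3.2** (Normal noise). Let $\rho$ be the fraction of degrees of freedom that the split-sample $t$ test of (2) assigns to the variance. Each of these uses two observations. By equation (4.9) of (2), the total number of observations is asymptotic to

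$$\frac{1+\rho}{\sqrt{\rho(1-\rho)}}\cdot\frac{\ln Q}{r}\ \ge\ 2\sqrt2\,\frac{\ln Q}{r}.$$

Thus (3.2) with $\beta=1$ improves on that test even for normal noise. The usual $t$ test has constant 1 for normal noise, but see Section 5 for its worst case.

**Example 3.3** (The class studied by Chi). Fix $\lambda\in(-1,0]$. Theorem 4.1 of (2) assumes that the cumulant generating function is finite near 0 and tends to infinity at the right end of its domain. It also assumes that the density $g$ of $Z_1-Z_2$ is continuous and bounded on each $(\epsilon,\infty)$, with

$$g(x)\sim Cx^\lambda\zeta(1/x)\qquad\text{as }x\downarrow0,$$

where $\zeta$ is nondecreasing and slowly varying.

Put $\beta=(1+\lambda)/2$. Since $F([x,x+y])^2\le P(|Z_1-Z_2|\le y)$, every standardized distribution meeting these assumptions lies in $\mathcal F_\beta$.

The distribution $F_\beta$ meets them. It has bounded support and mean 0, and the difference of two independent copies of $U$ has density

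$$\beta^2x^{2\beta-1}\int_0^{1/x-1}[y(1+y)]^{\beta-1}\,dy,\qquad 0<x<1 .$$

As $x\downarrow0$, the integral converges if $\beta<1/2$ and is asymptotic to $\ln(1/x)$ if $\beta=1/2$. By Theorem 3.1, the minimax sample size under exactly these assumptions is asymptotic to

$$\sqrt{\frac{5+\lambda}{1+\lambda}}\;\frac{\ln Q}{r}.$$

## 4. A test that does not depend on the noise distribution

### 4.1. Main result

The cutoff in Theorem 3.1 may depend on $F$, and the theorem says nothing about power. Quantitative assumptions settle both points. For $B\ge2$, let $\mathcal G_B$ be the class of standardized distributions with density at most $B$ and $E|Z|^3\le B$. It contains $F_1$, so the lower bound $\sqrt3(\ln Q)/r$ applies to it.

**Theorem 4.1.** *Fix $B\ge2$ and $t>\sqrt3\ln Q$. There are constants $C,N_0$ and randomized scale invariant tests $\phi_N$, depending only on $B$, $t$ and $Q$, such that*

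$$E_r\phi_N\ge Q\,E_0\phi_N\qquad\text{and}\qquad E_r\phi_N\ge e^{-CN}$$

*for all $N\ge N_0$, $F\in\mathcal G_B$ and $r\in[t/N,1]$.*

The proof is in Appendix A2.

### 4.2. Remarks on sharpness

(a) *No single invariant test serves all bounded densities.* Fix $N$ and $r$, and suppose a scale invariant $\phi$ satisfies (1.2) for all standardized bounded densities. Each $F_\beta$ is a limit of these in total variation, so $E_r\phi\ge QE_0\phi$ under $F_\beta$. Also $E_0\phi>0$ under $F_\beta$, because $\phi$ is invariant and not almost everywhere zero, and $F_\beta$ has a positive density near 0. Lemma 2.1 then gives $Q\le e^{Nr/c_\beta}$. This fails for small $\beta$.

(b) *Exponentially small power is unavoidable.* Let the noise be normal, let $r=t/N$, and let $\phi$ satisfy (1.2). For $p>1$, Hölder's inequality gives

$$E_r\phi\le(E_0\phi)^{1-1/p}e^{(p-1)Nr^2/2}.$$

Substitute $E_0\phi\le E_r\phi/Q$ and $p=N(\ln Q)/t^2$. For large $N$, this yields

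$$E_r\phi\le\sqrt Q\,\exp\{-N(\ln Q)^2/(2t^2)\}.$$

The normal distribution lies in $\mathcal G_B$, so the order of the exponent in Theorem 4.1 is optimal.

## 5. Multiple $t$-tests in the worst case

Let $T=\sqrt N\,\bar X/\hat s$ be the usual $t$ statistic, where $\hat s^2$ is the unbiased sample variance. One might hope that a good choice of cutoff would give $T$ a guarantee like (3.4), with a larger constant. The next result rules this out.

**Theorem 5.1.** *For every $N\ge2$, $r>0$ and $\epsilon>0$, there is a standardized $F$ with a bounded density and bounded support such that*

$$P_r(T>z)\le(1+\epsilon)P_0(T>z)\qquad\text{for all }z\in\mathbb R .$$

*Hence, for every $r>0$, the supremum of $N_T(F,r)$ over standardized bounded densities is infinite.*

The example has two components. A bounded approximation to $F_\beta$, with $\beta$ small, hides the shift at moderate cutoffs. A narrow, distant bump dominates the tail at large cutoffs and hides the shift there. The proof is in Appendix A3.

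## 6. Summary

For a small positive shift with unknown scale, the worst-case sample size for pFDR control over $\mathcal F_\beta$ is asymptotic to $\sqrt{1+2/\beta}\,(\ln Q)/r$. A sufficient sample size can thus be computed from $Q$, the SNR and the concentration exponent $\beta$, with no information on higher moments. Some control of concentration is needed, since the constant diverges as $\beta\to0$.

These are worst-case statements, and particular distributions can require fewer observations. They assume that the noise has the same shape under true and false nulls. They do not decide the conjecture in Section 5 of (2), which compares Studentized statistics within a fixed parametric family.

## Appendix: Mathematical Proofs

### A1. Proofs for Section 3

*Proof of Lemma 3.1.* A union bound over the index of the smallest $W_i$ gives

$$P(S\le y)\le(m+1)\Big[\sup_xF([x,x+y])\Big]^m. \tag{A1.1}$$

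Choose $\gamma<\beta$ with $\gamma m>2k$. Then $P(S\le y)=O(y^{\gamma m})$, so $S>0$ almost surely. For $p>0$,

$$ES^{-p}\le1+\int_0^1p\,y^{-p-1}P(S\le y)\,dy. \tag{A1.2}$$

Hence $0<ES^{-2k}<\infty$. The law of $S$ does not depend on $r$, and $S$ is independent of $G$. So $E_r\xi=E_rG\cdot ES^{-2k}$, and likewise under $P_0$. This proves the first claim.

Suppose (1.2) fails for every $z>0$. Then $P_r(\xi>z)\le QP_0(\xi>z)$ for all $z>0$, with strict inequality wherever the left side is positive. If the ratio of means is at least $Q$, then $E_r\xi>0$, so the inequality is strict on an interval. Integration over $z$ gives $E_r\xi<QE_0\xi$, a contradiction. □

*Proof of Lemma 3.2.* By independence,

$$E_r\prod_{j=1}^n(1+xX_j)(1+yX_j)=\big[1+rx+ry+(1+r^2)xy\big]^n .$$

Compare the coefficients of $x^ly^{l+h}$. On the left, the coefficient is $[\binom nl\binom n{l+h}]^{1/2}E_r[u_lu_{l+h}]$. On the right, first choose the $l$ factors that supply an $x$. If $i$ of them supply $rx$ and the other $l-i$ supply $(1+r^2)xy$, then $i+h$ of the remaining $n-l$ factors must supply $ry$. This proves (3.6).

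For (3.7), all terms of (3.6) are nonnegative, and we may replace $(1+r^2)^{l-i}$ by 1. Fix $i$ and $h$. Uniformly in $l\in[k-J,k]$, the resulting $i$th term, including the prefactor, is asymptotic to

$$\Big(\frac l{n-l}\Big)^{h/2}\frac{l^i(n-l)^{i+h}r^{2i+h}}{i!\,(i+h)!}=\frac{[r^2l(n-l)]^{i+h/2}}{i!\,(i+h)!}.$$

By (3.1), $r^2l(n-l)\to t^2/(4c_\beta^2)$ uniformly. Keep finitely many terms, let $N\to\infty$, and then let the number of terms grow. □

*Proof of Lemma 3.3.* Let $v_*=\max_jv_j$ and $D=E_r\sum_jv_j^2$. We first show that

$$v_*^2\le\frac{e^2}{M}\sum_jv_j^2+1+A^{2J}. \tag{A1.3}$$

This is clear if $A=0$. If $A>0$, completing the square gives

$$v_j=b\,e^{-(j-x)^2/M^2},\qquad 0\le j\le J,$$

for some $b>0$ and $x\in\mathbb R$. If $x\notin[0,J]$, then $v_*$ equals $v_0=1$ or $v_J=A^J$. If $x\in[0,J]$, then at least $M$ integers in $[0,J]$ lie within distance $M$ of $x$, because $J\ge2M$. In that case $\sum_jv_j^2\ge Me^{-2}b^2\ge Me^{-2}v_*^2$. This proves (A1.3).

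Next we control the last two terms of (A1.3) uniformly in $F$. For large $N$, we have $r\le1$ and

$$E_rA^{2J}\le(1+r^2)^J\le2 .$$

By Cantelli's inequality, $P(Z>-r/2)\ge r^2/(4+r^2)\ge r^2/5$. So $P_r(A>r/2)\ge(r^2/5)^J$, and

$$D\ge E_rv_{J/2}^2=e^{JM}E_rA^J\ge\big(e^Mr^3/10\big)^J .$$

Since $r=t/N$ and $M=\lfloor N^{1/6}\rfloor$, the right side exceeds $M$ for large $N$. Taking expectations in (A1.3) now gives

$$E_rv_*^2\le(e^2+3)D/M\le11D/M. \tag{A1.4}$$

None of the requirements on $N$ involves $F$.

Finally, the sequence $(v_j^2)_{j\in\mathbb Z}$ is unimodal and finitely supported, so its total variation is $2v_*^2$. Therefore $\sum_j|v_j^2-v_{j+h}^2|\le2hv_*^2$, and

$$\sum_jv_jv_{j+h}\ \ge\ \sum_j\min(v_j^2,v_{j+h}^2)\ \ge\ \sum_jv_j^2-hv_*^2 .$$

Take expectations and apply (A1.4). □

### A2. Proof of Theorem 4.1

Choose $\beta\in[2/3,1)$ with $c_\beta\ln Q<t$, and put $q=1/\beta\in(1,3/2]$. Let $\xi_N$ be the statistic (3.2) for this $\beta$, and note that $\mathcal G_B\subset\mathcal F_\beta$. All bounds below are uniform in $F\in\mathcal G_B$ and $r\in[t/N,1]$.

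By Chebyshev's inequality, $P(|Z|\le2)\ge3/4$, so $P(S\le4)\ge(3/4)^{m+1}$. Together with $E_0G\ge1$, this gives

$$E_0\xi_N\ge(3/4)^{m+1}4^{-2k}\ge e^{-C_1N}. \tag{A2.1}$$

Next, $|u_l|\le\prod_i(1+|X_i|)$ and $v_j\le e^{M^4}\prod_i(1+|Y_i|)$. Since $2q\le3$ and $E(2+|Z|)^3\le4(8+B)$,

$$E_rG^q\le(J+1)^3e^{3M^4}[4(8+B)]^N .$$

Also $2kq\le m-1$, so (A1.1) and (A1.2) give $ES^{-2kq}\le1+m(m+1)B^m$. Since $M^4\le N$, independence yields

$$E_r\xi_N^q\le e^{C_2N}. \tag{A2.2}$$

Choose $C_3$ with $(q-1)C_3>C_1+C_2$, and define

$$z=e^{C_3N},\qquad\phi_N=\min(1,\xi_N/z).$$

For $x\ge0$, we have $x-z^{1-q}x^q\le\min(x,z)\le x$. Hence $zE_0\phi_N\le E_0\xi_N$. By (3.3), (A2.1) and (A2.2),

$$zE_r\phi_N\ \ge\ E_r\xi_N-z^{1-q}E_r\xi_N^q\ \ge\ \big(e^{t/c_\beta}-o(1)\big)E_0\xi_N .$$

For large $N$, the right side is at least $QE_0\xi_N$. Both claims follow, with $C=C_1+C_3$. □

### A3. Proof of Theorem 5.1

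It suffices to prove the bound with $1+2\epsilon$ in place of $1+\epsilon$. For a noise distribution $\mu$, not necessarily standardized, write $p_d^\mu(z)=P_d(T>z)$, where $d\in\{0,r\}$. Distances between distributions are in total variation. We use three facts.

(i) Suppose $p_r^\mu\le(1+\epsilon)p_0^\mu$ everywhere and $p_0^\mu(z')>0$. Then $p_r^{\mu'}\le(1+2\epsilon)p_0^{\mu'}$ on $(-\infty,z']$ for all $\mu'$ close enough to $\mu$. Indeed, each probability changes by at most $N$ times the distance, while $p_0^\mu\ge p_0^\mu(z')$ on this range. The positivity condition holds for every $z'$ if $\mu$ has a positive density on a subinterval of $(0,\infty)$.

(ii) If $\mu$ has a density, its image under an affine map tends to $\mu$ as the map tends to the identity.

(iii) If $\Delta$ is the range of the whole sample, then $\Delta/\sqrt{2(N-1)}\le\hat s\le\Delta$.

**Choice of the components.** Choose $\beta$ small and $u\ge4$ large so that

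$$(1+r/a_\beta)^{\beta N}<1+\epsilon,\qquad(1+r/u)^N<1+\epsilon .$$

Put $z_1=2N(u+r)$. By Lemma 2.1 and (i), there is $\eta>0$ such that every distribution within $\eta$ of $F_\beta$ satisfies the required bound for $z\le z_1$.

For small $\delta>0$, let $\mu_0$ be the increasing affine image of $F_\beta$ such that $(1-\delta)\mu_0$ plus an atom of mass $\delta$ at $u$ is standardized. The affine map tends to the identity as $\delta\to0$. Fix $\delta<\eta/3$ so small that $\mu_0$ is within $\eta/3$ of $F_\beta$, and the right endpoint $a$ of its support satisfies $0<a<2$ and $(1+r/a)^{\beta N}<1+\epsilon$.

Choose $z_2>z_1$ with $p_r^{\mu_0}(z_2)<\epsilon\delta^N$. By Lemma 2.1 and (i), there is $\eta'\in(0,\eta/3)$ such that every $\mu$ within $\eta'$ of $\mu_0$ satisfies

$$p_r^\mu(z_2)<\epsilon\delta^N,\qquad p_r^\mu(z)\le(1+2\epsilon)p_0^\mu(z)\quad\text{for }z\le z_2. \tag{A3.1}$$

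Condition $\mu_0$ to lie outside a small neighborhood of $a$, and restore its mean and variance by an increasing affine map. By (ii), we obtain in this way a distribution $\tilde\mu$ within $\eta'/2$ of $\mu_0$, with a bounded density and compact support in $(-\infty,2)$.

For small $w\in(0,1)$, let $\nu_w$ be uniform on $[u-w,u]$. Let $\mu_w$ be the increasing affine image of $\tilde\mu$ for which

$$F=(1-\delta)\mu_w+\delta\nu_w$$

is standardized. This map tends to the identity as $w\to0$. So for all small $w$, the distribution $\mu_w$ is within $\eta'$ of $\mu_0$, is supported in $(-\infty,2)$, and has a density bounded by a constant independent of $w$. By Lemma 2.1 with $\beta=1$ and $a=u$,

$$p_r^{\nu_w}(z)\le(1+\epsilon)p_0^{\nu_w}(z)\qquad\text{for all }z. \tag{A3.2}$$

**Case 1: $z\le z_1$.** The bound holds because $F$ is within $\eta$ of $F_\beta$.

**Case 2: $z_1<z\le z_2$.** A sample that draws on both components has range at least 1 and mean at most $u+r$. By (iii), it has $T\le z_1$. Hence for all $z>z_1$,

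$$p_d^F(z)=(1-\delta)^Np_d^{\mu_w}(z)+\delta^Np_d^{\nu_w}(z). \tag{A3.3}$$

The bound follows from (A3.1) and (A3.2).

**Case 3: $z>z_2$.** For a sample from $\mu_w$ shifted by $r$, the event $T>z$ implies $\Delta\le2N(2+r)/z$. By the union bound used in (A1.1),

$$p_r^{\mu_w}(z)\le Cz^{1-N},$$

with $C$ independent of $w$.

An unshifted sample from $\nu_w$ has mean at least 3, so $\Delta\le1/z$ implies $T>z$ almost surely. For $0\le x\le1$, this sample satisfies

$$P(\Delta\le xw)=Nx^{N-1}-(N-1)x^N\ge x^{N-1}.$$

Therefore $p_0^{\nu_w}(z)\ge\min\{1,(zw)^{1-N}\}$.

Now fix $w$ so small that also $C\le\epsilon\delta^Nw^{1-N}$. Using the first part of (A3.1),

$$p_r^{\mu_w}(z)\le\min\{\epsilon\delta^N,\ Cz^{1-N}\}\le\epsilon\delta^Np_0^{\nu_w}(z).$$

By (A3.2) and (A3.3),

$$p_r^F(z)\le(1+2\epsilon)\delta^Np_0^{\nu_w}(z)\le(1+2\epsilon)p_0^F(z).$$

This proves the inequality for all $z$. If $1+2\epsilon<Q$, no cutoff satisfies (1.2), so $N_T(F,r)>N$. Since $N$ was arbitrary, the last assertion follows. □
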